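# Silence without passivity in networks of diffusively coupled neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which neurons return to rest in every network of gap junctions, whatever its size, topology, conductances and initial state. Passivity at rest is sufficient. We show that it is not necessary. For planar conductance-based neurons whose potassium gate is shut at rest and closes slowly enough compared with its opening, the dividing line is the equal-area rule for the fast current. If the area is negative, every network is globally asymptotically stable. If it is positive, some ring carries a periodic wave for suitably slow gating. The same dichotomy holds for the Morris–Lecar model with a steep, low-threshold potassium activation, and we show that some restriction on the closing rate is needed. For the FitzHugh–Nagumo model with $1/2\le b\le1$ and rest potential $v_*$, every network is globally asymptotically stable, at every recovery rate, if $v_*^2\ge10/3$. Passivity requires $v_*^2\ge4$, and no bound below $3$ is possible. The main tool is an energy inequality for the running maximum of the membrane potential.

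## 1. Introduction

Cells that are quiet in isolation can become active once they are connected. Excitation can circulate in a loop of cardiac tissue, and electrical coupling has been proposed as the source of rhythms among neurons that do not oscillate on their own [1]. Smale [2] turned this phenomenon into a mathematical problem about "dead" cells that diffusion brings to life. It is natural to ask the opposite question: *which neurons can no network of gap junctions bring to life?*

Pogromsky, Glad and Nijmeijer [3] traced diffusion driven oscillations to unstable internal dynamics. Steur, Tyukin and Nijmeijer [4] showed that the standard neuronal models are semi-passive and have convergent internal dynamics, so that strong coupling synchronizes them. They also concluded that these models do not oscillate spontaneously through diffusive interaction. For the planar neurons studied here this is correct near the rest state. It does not extend to large perturbations, since excitable cables carry periodic waves [5, 6] and chains carry stable pulses [7, 8].

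Several conditions are known to exclude such activity. A neuron that is passive about its rest state dissipates energy in any network; this is the idea behind Chua's principle of local activity [9]. For the FitzHugh–Nagumo equations, decay is known for small initial data [10], and a Lyapunov functional exists when recovery is fast [11]. We know of no earlier result that covers all couplings and all initial states for a non-passive neuron with slow recovery. In a uniform cable, the direction of a front is decided by the sign of an area under the fast current [12]. A general network is not a cable, however. A large group of neurons can force a small group to fire although no front could advance in a cable.

We show that the symmetry of gap junctions nevertheless gives the area a global meaning. For a class of conductance-based neurons with a slowly closing potassium gate, its sign decides the question (Theorems 1 and 3). For the FitzHugh–Nagumo neuron with $1/2\le b\le1$, the smallest bound on $v_*^2$ that guarantees silence at all recovery rates lies between $3$ and $10/3$ (Theorems 2 and 3). The closest idea we know is Morris's proof [13] that a behavior which needs a strict majority of neighbors cannot spread indefinitely on an undirected graph. That proof follows a decreasing edge energy along a monotone process. Spiking is not monotone, so we follow an energy along the running maximum of the potentials instead.

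Section 2 derives the resulting inequality. Section 3 applies it to the neuronal models and gives two examples. Section 4 constructs the waves that show the limits of these results, and Section 5 lists what remains open.

We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, componentwise for vectors. All nonlinearities are smooth, and the membrane capacitance is one.

## 2. A peak inequality

Consider $k$ identical neurons
$$\dot y_j=f(y_j)-z_jg(y_j)+u_j,\qquad \dot z_j=\phi\,q(y_j,z_j),\qquad u=-\Gamma y. \tag{1}$$
Here $y_j$ is the potential, $z_j$ is a recovery variable and $\phi>0$. The coupling is $(\Gamma y)_j=\sum_i\gamma_{ji}(y_j-y_i)$ with $\gamma_{ij}=\gamma_{ji}\ge0$. In all our models $q_z<0$, and $q(y,\cdot)$ has a unique zero $z_\infty(y)$, which is nondecreasing in $y$.

**Definition 2.1.** A neuron is *unconditionally silent* if, for every $k$ and every $\Gamma$, the network (1) has a globally asymptotically stable equilibrium at which all neurons are in the same state.

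Such neurons synchronize with no lower bound on the coupling. Define
$$F(y)=-\int_0^yf(s)\,ds,\qquad W(y)=\sum_jF(y_j)+\tfrac12y^\top\Gamma y .$$

**Lemma 1 (peak inequality).** *Let $\dot y_j=f(y_j)-\rho_j(t)-(\Gamma y)_j$ with continuous $\rho_j$, and put $m_j(t)=\max_{0\le s\le t}y_j^+(s)$. Then, for all $L\ge0$,*
$$W(m(L))+\int_0^L\rho^\top\dot m\,dt\le W(y^+(0)). \tag{2}$$

*Proof.* The function $m$ is locally Lipschitz and nondecreasing, and $m\ge y$. Near any time at which $m_j>y_j$, the function $m_j$ is constant. So at almost every time with $\dot m_j>0$ we have $m_j=y_j$. The difference $m_j-y_j$ has a minimum there, hence $\dot y_j=\dot m_j$. Since $y_i\le m_i$ for all $i$, also $(\Gamma y)_j\ge(\Gamma m)_j$. As $\Gamma$ is symmetric,
$$0<\dot y_j\le f(m_j)-\rho_j-(\Gamma m)_j=-\partial_jW(m)-\rho_j .$$
Multiply by $\dot m_j$, sum over $j$ and integrate. ∎

We use (2) in the mean. The $\omega$-limit set of a bounded solution carries an ergodic invariant probability measure. Drawing the initial state from such a measure gives a bounded stationary solution, defined for all real $t$, which we call a *stationary regime*. Expectation is written $\langle\cdot\rangle$. For a scalar function $\Phi$, the expression $\langle\Phi(y)\rangle$ means $\sum_j\langle\Phi(y_j)\rangle$. The time derivative of any smooth function of the state has mean zero.

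Let $\underline y$ and $\overline y$ be the extreme values of all potentials on the support of the measure. At an extremum of $z_j$ we have $q=0$, so
$$z_\infty(\underline y)\le z_j\le z_\infty(\overline y). \tag{3}$$
Where $y_j=\overline y$ we have $\dot y_j=0$ and $u_j\le0$, and similarly at $\underline y$. Hence
$$f(\overline y)\ge z\,g(\overline y),\qquad f(\underline y)\le z'g(\underline y) \tag{4}$$
for some $z,z'$ in the range (3).

**Lemma 2.** *Suppose that all solutions of (1) are bounded, and that the only stationary regime is an equilibrium $y_j=y_*$, $z_j=z_*$ at which $f'-z_*g'<0$ and $g\,q_y\ge0$. Then this equilibrium is globally asymptotically stable.*

*Proof.* Along an eigenvector of $\Gamma$ with eigenvalue $\lambda\ge0$, the linearization is
$$\begin{pmatrix}f'-z_*g'-\lambda&-g\\ \phi q_y&\phi q_z\end{pmatrix}.$$
This matrix has negative trace and positive determinant. So the equilibrium is locally asymptotically stable, and by hypothesis it belongs to every $\omega$-limit set. ∎

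## 3. Silence of diffusively coupled neurons

### Conductance-based neurons

Let $z\in[0,1]$ be a potassium gate:
$$g(y)=g_K(y-E_K),\qquad q=\alpha(y)(1-z)-\beta(y)z .$$
We assume $g_K>0$, $\alpha,\beta\ge0$ and $\alpha+\beta>0$. We also assume that $z_\infty=\alpha/(\alpha+\beta)$ is nondecreasing, and strictly increasing where it lies in $(0,1)$. The function $f$ collects the leak, the applied current and an instantaneous inward current. Potentials are measured from its lowest zero.

**(A)** The function $f$ has exactly three zeros $0<y_1<y_2$, all simple, and is positive for $y<0$. Moreover $E_K<0$, and $f<g$ on $[0,y_2]$.

The largest potential decreases while it is above $y_2$, and the smallest increases while it is below $E_K$. So solutions are bounded. By (4), every stationary regime has $E_K\le y_j\le y_2$. The relevant area is
$$S=\int_0^{y_2}f(y)\,dy .$$
If $S<0$, then $F>0$ on $(0,y_2]$.

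**Proposition 3.1.** *Assume (A) and $S<0$, and let $0<y_0<y_1$. There is $\varepsilon_0>0$, depending only on $f$, $g$ and $y_0$, such that if*
$$\max_{[E_K,y_2]}\beta\le\varepsilon_0\min_{[y_0,y_2]}\alpha, \tag{5}$$
*then $\overline y\le0$ in every stationary regime, for all $\phi$, $k$ and $\Gamma$.*

*Proof.* Choose $z_0\in(0,1)$ with $f<z_0g$ on $[0,y_2]$. On the set
$$\mathcal D=([0,y_0]\times[0,1])\cup([0,y_2]\times[z_0,1])$$
we have $y(f-zg)\le-cy^2$ for some $c>0$. Since $F(y)=O(y^2)$, we can fix $\lambda\ge1/2$ such that
$$P(y,z)=F(y)+\lambda y\,(f(y)-zg(y))\le0\quad\text{on }\mathcal D .$$
Let $P_0>0$ be the maximum of $P$ on $[0,y_2]\times[0,1]$, and let $F_0>0$ be the minimum of $F$ on $[y_0,y_2]$. Put $\varepsilon_0=(1-z_0)F_0/(2P_0)$.

Take a stationary regime, and let $M_j$ be the maximum of $y_j^+$ on its support. By ergodicity, $m_j(L)\to M_j$ almost surely as $L\to\infty$. Apply Lemma 1 with $\rho_j=z_jg(y_j)$. Since $\dot m_j>0$ only where $y_j\ge0$, we have $\rho^\top\dot m\ge0$. Therefore
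$$\sum_jF(M_j)\le\langle F(y^+)\rangle+\tfrac12\langle y^{+\top}\Gamma y^+\rangle .$$
The map $y\mapsto y^+$ is nondecreasing and 1-Lipschitz, so $y^{+\top}\Gamma y^+\le y^{+\top}\Gamma y$. Averaging the derivative of $\frac12|y^+|^2$ then gives
$$0\le\langle y^{+\top}\Gamma y^+\rangle\le\sum_j\big\langle y_j^+\,(f(y_j^+)-z_jg(y_j^+))\big\rangle .$$
As $\lambda\ge1/2$, we obtain
$$\sum_jF(M_j)\le\sum_j\langle P(y_j^+,z_j)\rangle. \tag{6}$$

We compare the two sides term by term. If $M_j\le y_0$, then $\langle P(y_j^+,z_j)\rangle\le0\le F(M_j)$, and the last inequality is strict unless $M_j=0$.

Suppose $M_j>y_0$. The identity $\langle\alpha(y_j)(1-z_j)\rangle=\langle\beta(y_j)z_j\rangle$ and (5) show that the event $\{y_j>y_0,\ z_j<z_0\}$ has probability at most $\varepsilon_0/(1-z_0)$. Outside this event $P\le0$. Hence $\langle P(y_j^+,z_j)\rangle\le F_0/2<F(M_j)$.

Thus (6) forces $M_j=0$ for all $j$. ∎

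Call the gate $(\alpha,\beta)$ *admissible* if $\alpha=0$ for $y\le0$ and $z_\infty g>f$ for $y>0$. The isolated neuron then has the single equilibrium $(0,0)$, which is locally asymptotically stable. No periodic orbit in $\mathbb R\times[0,1]$ can surround it, so by the Poincaré–Bendixson theorem it attracts every solution. For $0<\varepsilon\le1$, the gate $(\alpha,\varepsilon\beta)$ is again admissible. Decreasing $\varepsilon$ lengthens the refractory period.

**Theorem 1.** *Assume (A) and $S<0$, and let $(\alpha,\beta)$ be admissible. There is $\varepsilon_1>0$ such that the neuron with gate $(\alpha,\varepsilon\beta)$ is unconditionally silent for all $0<\varepsilon\le\varepsilon_1$ and all $\phi>0$.*

*Proof.* Admissibility gives $\alpha>0$ on $[y_1,y_2]$, hence on $[y_0,y_2]$ for some $y_0<y_1$. So the gate $(\alpha,\varepsilon\beta)$ satisfies (5) for small $\varepsilon$, and $\overline y\le0$. Now (3) gives $z=0$. Then (4) gives $f(\underline y)\le0$, that is, $\underline y=0$. Apply Lemma 2. ∎

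### Morris–Lecar model

The Morris–Lecar model [14], in the form used in [4], has $\phi=\bar\eta$ and
$$\alpha=\frac{\cosh\zeta}{1+e^{-4\zeta}},\qquad\beta=\frac{\cosh\zeta}{1+e^{4\zeta}},\qquad\zeta=\frac{y-E_3}{2E_4}.$$
Its gate is never completely shut, but Proposition 3.1 does not require that.

**Corollary 1.** *Assume (A), $S<0$ and $0<E_3<(E_K+y_1)/2$. For all sufficiently small $E_4>0$, the Morris–Lecar neuron is unconditionally silent for every $\phi>0$.*

*Proof.* Choose $y_0<y_1$ with $y_0-E_3>E_3-E_K$. On the intervals in (5),
$$\alpha\ge\tfrac14e^{(y_0-E_3)/(2E_4)},\qquad\beta\le e^{(E_3-E_K)/(2E_4)} .$$
So (5) holds for small $E_4$, and $\overline y\le0$.

Fix $c>0$ and $0<r<-E_K$ with $f'\le-c$ on $[-r,0]$. As $E_4\to0$, both $z_\infty$ and $z_\infty'$ tend to zero uniformly on $y\le0$. By (4), $f(\underline y)\le z_\infty(0)g(0)$, so $\underline y\ge-r$ for small $E_4$. Using (3) and (4) again,
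$$c(\overline y-\underline y)\le f(\underline y)-f(\overline y)\le z_\infty(\overline y)g(\underline y)-z_\infty(\underline y)g(\overline y)\le g(0)\Big(\max_{y\le0}z_\infty'\Big)(\overline y-\underline y).$$
Hence $\overline y=\underline y$ for small $E_4$. The common value is a zero of $f-z_\infty g$, which is strictly decreasing on $[-r,0]$. Lemma 2 applies. ∎

### FitzHugh–Nagumo model

The FitzHugh–Nagumo equations [15] are
$$\dot v=v-v^3/3-w+I+u,\qquad\dot w=\phi(v+a-bw).$$
For $0<b\le1$ there is one equilibrium $(v_*,w_*)$. By the reflection $(v,w,a,I)\mapsto-(v,w,a,I)$ we may take $v_*=-p\le0$. In the coordinates $y=v-v_*$, $z=w-w_*$ the model has the form (1), with $g=1$, $q=y-bz$ and
$$f(y)=-\sigma y+n(y),\qquad\sigma=p^2-1,\qquad n(y)=y^2(p-y/3).$$
Solutions of the network are bounded [4]. We will use the identities
$$f(y)=y\Big[1-\frac{p^2}4-\frac13\Big(y-\frac{3p}2\Big)^2\Big],\qquad F(y)=\frac{y^2}{12}\big[(y-2p)^2+2(p^2-3)\big]. \tag{7}$$
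Thus $yf(y)\le0$ for all $y$ exactly when $p^2\ge4$, and the equal-area point is $p^2=3$. The recovery current $z$ can now be negative, so the integral in (2) has no sign.

**Theorem 2.** *If $1/2\le b\le1$ and $v_*^2\ge10/3$, the FitzHugh–Nagumo neuron is unconditionally silent for every $\phi>0$.*

*Proof.* Take a stationary regime. For stationary vector processes write $\|X\|^2=\langle X^\top X\rangle$ and $(X,X')_\Gamma=\langle X^\top\Gamma X'\rangle$, with seminorm $\|\cdot\|_\Gamma$. Put $D=\|y\|_\Gamma^2$.

*Step 1: energy balance.* Averaging the derivative of $\frac12(|y|^2+|z|^2/\phi)$ gives $D+b\|z\|^2=\langle yf(y)\rangle$. We have $\sigma\ge7/3$, so $yf(y)\le-\frac73y^2$ for $y\le0$. With (7),
$$D+b\|z\|^2+\tfrac73\|y^-\|^2\le\langle y^+f(y^+)\rangle\le\tfrac16\|y^+\|^2. \tag{8}$$
By (8) and Lemma 2, it suffices to prove $y^+=0$. If $p^2\ge4$, the middle term of (8) is nonpositive. Then $z=0$, and so $y=0$. From now on let $p^2<4$, and suppose that $\|y^+\|>0$.

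*Step 2: the cost of depolarization.* Define
$$\chi=\frac1{b+3/7},\qquad\kappa=\phi\sqrt{b/\chi},\qquad\mathcal A\Phi=\kappa\int_0^\infty e^{-\kappa L}\Phi(L)\,dL,$$
and let $R(t)=\langle y^+(0)^\top y^+(t)\rangle\ge0$.

In the spectral representation of the stationary process, $z$ is obtained from $y^+-y^-$ by the multiplier $\phi/(i\omega+\phi b)$. At each frequency use
$$A|X-X'|^2+B|X'|^2\ge\frac{AB}{A+B}|X|^2,\qquad A=\frac{b\phi^2}{\omega^2+\phi^2b^2},\quad B=\frac73 .$$
Here $AB/(A+B)=\chi\kappa^2/(\omega^2+\kappa^2)$, which equals $\chi\,\mathcal A\cos(\omega\,\cdot)$. Hence $b\|z\|^2+\frac73\|y^-\|^2\ge\chi\,\mathcal AR$, and (8) yields
$$D+\chi\,\mathcal AR\le\langle y^+f(y^+)\rangle\le\tfrac16\|y^+\|^2. \tag{9}$$

*Step 3: the case $\phi\ge1/12$.* Multiply the voltage equation by $\dot y$, as in Popov's criterion, and average. Since $\Gamma$ is symmetric and $\langle y^\top z\rangle=b\|z\|^2$,
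$$\|\dot y\|^2=\langle\dot z^\top y\rangle\le\phi\|y\|^2 .$$
By (8), $\|y^-\|^2\le\|y^+\|^2/14$. Thus $\|\dot y\|\le\omega_0\|y^+\|$ with $\omega_0^2=15\phi/14$.

The curve $t\mapsto y^+(t)$ therefore moves on a sphere in $L^2$ with angular speed at most $\omega_0$. It follows that $R(t)\ge\|y^+\|^2\cos\min(\omega_0t,\pi/2)$ for $t\ge0$. So $\mathcal AR\ge\|y^+\|^2\,\Psi(\kappa/\omega_0)$, where
$$\Psi(s)=\int_0^\infty e^{-\tau}\cos\min(\tau/s,\pi/2)\,d\tau=s\int_0^{\pi/2}e^{-s\tau}\cos\tau\,d\tau .$$
The first expression shows that $\Psi$ is increasing. Jensen's inequality in the second gives $\Psi(s)\ge se^{-(\pi/2-1)s}$.

For $\phi\ge1/12$ we have $\kappa/\omega_0\ge s_0$, where $s_0^2=7b/(90\chi)$. For $1/2\le b\le1$ we have $s_0\le1/3$ and $(\chi s_0)^2\ge49/1170$. Hence
$$\chi\Psi(s_0)\ge0.2046\cdot0.8267>1/6,$$
which contradicts (9). From now on let $\phi<1/12$.

*Step 4: a one-sided bound on the recovery current.* We first show that $\overline y\le3p$. Otherwise $f(\overline y)<-\sigma\overline y$, and (3), (4) give $-\underline y>\sigma b\,\overline y>0$. They also give $-\sigma\underline y\le f(\underline y)\le\overline y/b$. Together these imply $\sigma b<1$, whereas $\sigma b\ge7/6$. Thus $n(y_j)\ge0$ throughout the regime.

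Let $\nu$ be the smaller root of $\nu(\sigma-\phi b-\nu)=\phi$. Since $\sigma-\phi b\ge9/4$, we have $0<\nu<0.038$ and $\nu\le\phi/2\le\kappa$. Put
$$\mu=\phi b+\nu,\qquad\theta=\nu/\mu\in(0,1),\qquad\rho=z+\nu y .$$
Direct substitution gives
$$\dot y=f(y)+\nu y-\rho-\Gamma y,\qquad\dot\rho=-\mu\rho+\nu\,(n(y)-\Gamma y).$$
Let $\tilde y(t)=\mu\int_0^\infty e^{-\mu s}y(t-s)\,ds$. Since $\rho$ is bounded on $\mathbb R$ and $n\ge0$, we obtain $\rho\ge-\theta\,\Gamma\tilde y$ componentwise.

*Step 5: the averaged peak inequality.* Apply Lemma 1 with $f+\nu y$ in place of $f$. This replaces $F$ by $F_1=F-\nu y^2/2$, and $W$ by the corresponding $W_1$. Insert the bound on $\rho$ and integrate by parts:
$$\big[W_1(m)-\theta m^\top\Gamma\tilde y\big](L)+\theta\int_0^Lm^\top\Gamma\dot{\tilde y}\,dt\le\big[W_1(y^+)-\theta y^{+\top}\Gamma\tilde y\big](0).$$
Now apply $\mathcal A$ and take expectations. Because $\mathcal A\int_0^L\Phi\,dt=\kappa^{-1}\mathcal A\Phi$, the terms on the left that contain $\Gamma$ combine into
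$$\tfrac12m^\top\Gamma m-\theta\,m^\top\Gamma\xi\ \ge\ -\tfrac12\theta^2\,\xi^\top\Gamma\xi,\qquad\xi=\tilde y-\dot{\tilde y}/\kappa .$$
By stationarity $(\tilde y,\dot{\tilde y})_\Gamma=0$. Since $y=\tilde y+\dot{\tilde y}/\mu$, this gives $(y,\tilde y)_\Gamma=\|\tilde y\|_\Gamma^2$ and $\|\dot{\tilde y}\|_\Gamma^2\le\mu^2D$. Consequently
$$\mathcal A\langle F_1(m)\rangle\le\langle F_1(y^+)\rangle+\tfrac12\|y^+-\theta\tilde y\|_\Gamma^2+\frac{\nu^2}{2\kappa^2}D .$$
Using $y^+=y+y^-$ and $(y^+,y^-)_\Gamma\le0$, we find
$$\begin{aligned}\|y^+-\theta\tilde y\|_\Gamma^2&=\|y^+\|_\Gamma^2-2\theta(y^-,\tilde y)_\Gamma-(2\theta-\theta^2)\|\tilde y\|_\Gamma^2\\&\le\|y^+\|_\Gamma^2+\|y^-\|_\Gamma^2-2\theta(1-\theta)\|\tilde y\|_\Gamma^2\le D .\end{aligned}$$
As $\nu\le\kappa$ and $F_1\le F$, it follows that $\mathcal A\langle F_1(m)\rangle\le\langle F(y^+)\rangle+D$. Adding (9) eliminates the coupling:
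$$\mathcal A\langle F_1(m)\rangle+\chi\,\mathcal AR\le\langle y^+H(y^+)\rangle, \tag{10}$$
where
$$H(y)=F(y)/y+f(y)=-\tfrac12\sigma y+\tfrac23py^2-\tfrac14y^3 .$$

*Step 6: a scalar inequality.* We claim that
$$F_1(m)>0\quad\text{and}\quad H(y)<\sqrt{2\chi F_1(m)}\qquad\text{whenever }0<y\le m. \tag{11}$$
Since $\sigma/p^2\ge0.7$, for $s\ge0$ we have
$$H(ps)\le p^3\big(-0.35s+\tfrac23s^2-\tfrac14s^3\big).$$
The cubic is nonpositive on $[0,0.7]$. Its maximum over $s\ge0$ is attained at $s=\frac89+\sqrt{\frac{64}{81}-\frac7{15}}$ and is less than $0.1321$.

By (7) and $\nu<0.038$,
$$F_1(ps)\ge p^4B_e(s),\qquad B_e(s)=\frac{s^2}{12}\big[(s-2)^2+e\big],\qquad e=2-\frac{6.228}{p^2}>0 .$$
We have $\chi\ge0.7$ and $0.1321^2/1.4<1/80$. So it remains to check that $B_e(s)>p^2/80$ for $s\ge0.7$.

The difference $B_e(s)-p^2/80$ is concave in $p^2$, so the two endpoints suffice. At each of them, the only local minimum of $B_e$ on $s>0$ is at $s_e=\frac32+\sqrt{\frac14-\frac e2}$. The values are:

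| $p^2$ | $e$ | $B_e(0.7)$ | $B_e(s_e)$ | $p^2/80$ |
|---|---|---|---|---|
| $10/3$ | $0.1316$ | $>0.07$ | $>0.0423$ | $<0.0417$ |
| $4$ | $0.443$ | $>0.08$ | $>0.12$ | $0.05$ |

This proves (11).

*Step 7: contradiction.* Put $Q_j(L)=\int_0^Ly_j^+\,dt$. By (11) and the inequality of arithmetic and geometric means,
$$\kappa\int_0^Ly_j^+H(y_j^+)\,dt\le F_1(m_j(L))+\tfrac12\chi\kappa^2Q_j(L)^2,$$
with strict inequality when $Q_j(L)>0$. Sum over $j$, take expectations and apply $\mathcal A$. The left side becomes $\langle y^+H(y^+)\rangle$. On the right,
$$\sum_j\langle Q_j(L)^2\rangle=2\int_0^L(L-t)R(t)\,dt,$$
and $\mathcal A$ maps this function of $L$ to $2\kappa^{-2}\mathcal AR$. Since $\|y^+\|>0$, we obtain
$$\langle y^+H(y^+)\rangle<\mathcal A\langle F_1(m)\rangle+\chi\,\mathcal AR .$$
This contradicts (10). ∎

**Remark 3.1.** The neurons of Theorem 1, and those of Theorem 2 with $v_*^2<4$, are not passive at rest for any $\phi$. Passivity would imply $\oint yu\,dt\ge0$ along every periodic motion of the driven neuron. Hold $y$ at zero, except for one brief pulse per period to a level where $f>0$. If the period is short and the pulse occupies a small fraction of it, then $z$ stays close to zero. With sufficiently steep flanks, $\oint yu\,dt=\oint y(zg-f)\,dt$ is negative.

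### 3.1 Illustrative examples

*FitzHugh–Nagumo neurons.* Take FitzHugh's values $a=0.7$ and $b=0.8$. On the hyperpolarized branch, passivity requires $I\le-55/24\approx-2.29$. Theorem 2 gives unconditional silence for all $I\le-1.62$. For $-1.29\le I\le0.29$, Theorem 3 below gives a ring that is not silent at a suitable recovery rate.

*Morris–Lecar neurons.* In unshifted potentials, let
$$f(v)=-(v+60)+\tfrac12g_{Ca}\big(1+\tanh(v/E_2)\big)(100-v),$$
with $g_K=4$, $E_K=-70$ and $E_3=-50$. For fixed $0.6<g_{Ca}\le3$ and small $E_2$, assumption (A) and the condition on $E_3$ hold. As $E_2\to0$,
$$S\to\frac{(100g_{Ca}-60)^2}{2+2g_{Ca}}-1800,$$
which vanishes at $g_{Ca}=1.56$. Thus the fast current has a regenerative range as soon as $g_{Ca}>0.6$. Yet for each $g_{Ca}\in(0.6,1.56)$, with $E_2$ and then $E_4$ small enough, no network can sustain any activity.

## 4. Diffusion driven oscillations

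In this section we show that the area condition is needed, and that it is not sufficient for arbitrary gates. Parts (i)–(iii) below are ring versions of the familiar wave trains of excitable cables [5, 6]. Passing from a cable to a finely spaced lattice is also a known technique [8, 16]. We give a direct proof that covers all four parts.

**Theorem 3.** *In each of the following cases there are arbitrarily small $\phi>0$ for which a ring with equal nearest-neighbor conductances has a nonconstant periodic solution.*

- (i) *Assumption (A) holds, $S>0$, and the gate is any admissible gate.*
- (ii) *The neuron is a Morris–Lecar neuron with (A), $S>0$, $0<E_3<y_1$ and $E_4$ sufficiently small.*
- (iii) *The neuron is a FitzHugh–Nagumo neuron with $0<b\le1$ and $1<v_*^2<3$.*
- (iv) *Assumption (A) holds, $S<0$, and the gate is a suitably chosen admissible gate.*

The waves are obtained from periodic solutions of
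$$Y''+f(Y)-\bar z\,g(Y)=0, \tag{12}$$
where $\bar z$ is a constant, taken in $(0,1)$ if $z$ is a gate.

**Proposition 4.1.** *Let $Y_\eta$, $\eta_0\le\eta\le\eta_1$, be a continuous family of nonconstant periodic solutions of (12) with $Y_\eta(0)=\max Y_\eta=\eta$. Suppose that their values lie in an interval on which $g>0$ and $q(y,\bar z)$ has the sign of $y-\hat y$, for some $\hat y$. Suppose also that the mean $Q(\eta)$ of $q(Y_\eta,\bar z)$ has opposite signs at $\eta_0$ and $\eta_1$. Then the conclusion of Theorem 3 holds.*

*Proof.* Write $J=f-zg$. Rescale $Y_\eta$ to period one, so that $d_\eta Y_\eta''+J(Y_\eta,\bar z)=0$ with $d_\eta>0$. In a ring of $k$ neurons with conductance $dk^2$, we seek a solution
$$(y_j,z_j)(t)=(Y,Z)(ct+j/k)$$
with $Y$ and $Z$ of period one. Put $\phi=c\delta$ and
$$\Delta_kY=k^2\big[Y(\cdot+1/k)-2Y+Y(\cdot-1/k)\big],\qquad\Delta_\infty Y=Y''.$$
For unknowns $(Y,Z,c,d)\in H^1\times H^1\times\mathbb R^2$, consider
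$$\begin{gathered}Y=(1+c\partial-d\Delta_k)^{-1}\big(Y+J(Y,Z)\big),\qquad Z=\bar z+\delta\,\mathcal I\,q(Y,Z),\\ Y(0)=\eta,\qquad\int_0^1Y(s)\sin2\pi s\,ds=0 .\end{gathered} \tag{13}$$
Here $\mathcal Iq$ is the zero-mean primitive of $q-\bar q$, and $\bar q$ is the mean of $q(Y,Z)$. A solution with $c>0$, $\delta>0$ and $\bar q=0$ is a wave of the ring.

*The cable.* For $k=\infty$ and $\delta=0$, the point $(Y_\eta,\bar z,0,d_\eta)$ solves (13). The linearization is a compact perturbation of the identity. An element of its kernel has $\hat Z=0$ and
$$d_\eta\hat Y''+J_y\hat Y=\hat c\,Y_\eta'-\hat d\,Y_\eta'' .$$
Multiplying by $Y_\eta'$ and integrating gives $\hat c=0$. Then $\hat Y+\hat d\,sY_\eta'/(2d_\eta)$ solves the homogeneous equation and vanishes at $s=0$. It is therefore a multiple of $Y_\eta'$, and periodicity forces $\hat d=0$. Since $Y_\eta'$ is odd and negative on $(0,1/2)$, the last condition in (13) gives $\hat Y=0$.

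The linearization is thus invertible. For small $\delta$, the implicit function theorem gives solutions that depend continuously on $(\eta,\delta)$ and have invertible linearizations.

*The sign of $c$.* Let $G(y)=\int_{\hat y}^yg$. Multiplying $cY'=dY''+J$ by $Y'$ and integrating gives
$$c\int_0^1(Y')^2\,ds=\delta\int_0^1G(Y)\,(q-\bar q)\,ds .$$
At $\delta=0$, the integral on the right is positive whenever $Q(\eta)=0$, because $G$ and $q$ have the same sign. By compactness it is positive whenever $|Q(\eta)|$ is small enough. Restrict $\eta$ to a subinterval on which $|Q|$ is that small and at whose ends $Q$ still has opposite signs. For small $\delta>0$ we then have $0<c=O(\delta)$ on this subinterval, and $\bar q$ has opposite signs at its ends.

*The ring.* Fix such a $\delta$. The inverse operator in (13) has the symbol
$$\big(1+ic\omega+4dk^2\sin^2(\omega/2k)\big)^{-1},\qquad\omega\in2\pi\mathbb Z .$$
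For $(c,d)$ in a compact subset of $(0,\infty)^2$, this symbol and its first derivatives in $(c,d)$ are $O(1/|\omega|)$, uniformly in $k$. They also converge for each $\omega$ as $k\to\infty$. So the operators and their derivatives converge in norm, and the equations (13) converge in $C^1$ near the solutions just found.

For large $k$, those solutions therefore persist and remain continuous in $\eta$. The intermediate value theorem gives an $\eta$ with $\bar q=0$. The resulting $Y$ is nonconstant, $Z$ is close to $\bar z$, and $\phi=c\delta$ is as small as we wish. ∎

*Proof of Theorem 3.* In cases (i)–(iii), $f$ has three simple zeros $0<y_1<y_2$ and positive area. In case (iii) this follows from (7). For small $\bar z>0$, the function $f-\bar zg$ has nearby zeros $y_-<0<y_c<y_+$ and still has positive area between $y_-$ and $y_+$. Hence (12) has a homoclinic loop at $y_-$, filled with periodic orbits around $y_c$.

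Along this family, the mean of $q$ tends to $q(y_c,\bar z)$ at the center and to $q(y_-,\bar z)$ at the loop. So Proposition 4.1 applies if
$$z_\infty(y_-)<\bar z<z_\infty(y_c).$$
In cases (i) and (iii) this holds for small $\bar z$, since $z_\infty(y_-)\le0<z_\infty(y_1)$. In case (ii), fix a small $\bar z$ with $y_c>E_3$. Then $z_\infty(y_-)\to0$ and $z_\infty(y_c)\to1$ as $E_4\to0$.

For (iv), let $h$ be smooth, zero for $y\le0$, one for $y\ge y_1$, and strictly increasing in between. The gate $\alpha=h$, $\beta=N(1-h)$ is admissible for every $N>0$. For small $\bar z>0$, equation (12) has a center $y_c>y_1$ close to $y_1$. The periodic orbits around it include one that stays in $y>0$ and dips below $y_1$, because this is so at $\bar z=0$. At the center, $q=1-\bar z>0$. On the chosen orbit, the mean of $q$ is negative once $N$ is large. Proposition 4.1 applies. ∎

In the family used for (iv), the isolated neuron is globally asymptotically stable for every $N$ and $\phi$. By Theorem 1, it is unconditionally silent for small $N$. Shortening the refractory period alone is enough to let a ring oscillate.

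## 5. Discussion

We have asked which neurons remain silent in all networks of gap junctions. The results are as follows.

1. Semi-passivity and convergent internal dynamics do not imply unconditional silence, even if the isolated neuron is globally stable. Passivity at rest is not necessary for it.
2. Under (A), and for $S\ne0$, a neuron with an admissible gate and a sufficiently small closing rate is unconditionally silent for all $\phi$ if and only if $S<0$. The same holds for Morris–Lecar neurons with $0<E_3<(E_K+y_1)/2$ and small $E_4$.
3. For FitzHugh–Nagumo neurons with $1/2\le b\le1$, unconditional silence holds for all $\phi$ when $v_*^2\ge10/3$. It fails for some $\phi$ when $1<v_*^2<3$.

The symmetry of the coupling is used in Lemma 1, and the proofs do not cover rectifying junctions. We have not settled the balanced case $S=0$, nor the FitzHugh–Nagumo range $3\le v_*^2<10/3$. Theorem 3(iv) shows that the area alone need not decide such questions. The waves of Section 4 rule out global stability of the rest state, but we do not claim that they are attracting. The Hodgkin–Huxley and Hindmarsh–Rose models have regenerative currents with dynamics of their own, and would require an extension of the peak inequality.

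## References

[1] Y. Loewenstein, Y. Yarom, H. Sompolinsky, The generation of oscillations in networks of electrically coupled cells, *Proc. Natl. Acad. Sci. USA* 98 (2001).

[2] S. Smale, A mathematical model of two cells via Turing's equation, in *Lectures on Mathematics in the Life Sciences* 6, AMS, 1974.

[3] A. Pogromsky, T. Glad, H. Nijmeijer, On diffusion driven oscillations in coupled dynamical systems, *Int. J. Bifurcation and Chaos* 9 (1999).

[4] E. Steur, I. Tyukin, H. Nijmeijer, Semi-passivity and synchronization of diffusively coupled neuronal oscillators, *Physica D* 238 (2009); arXiv:0903.3535.

[5] S. P. Hastings, The existence of periodic solutions to Nagumo's equation, *Quart. J. Math. Oxford* 25 (1974).

[6] G. A. Carpenter, A geometric approach to singular perturbation problems with applications to nerve impulse equations, *J. Differential Equations* 23 (1977).

[7] H. J. Hupkes, B. Sandstede, Stability of pulse solutions for the discrete FitzHugh–Nagumo system, *Trans. Amer. Math. Soc.* 365 (2013).

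[8] W. M. Schouten-Straatman, H. J. Hupkes, Nonlinear stability of pulse solutions for the discrete FitzHugh–Nagumo equation with infinite-range interactions, arXiv:1807.11736.

[9] L. O. Chua, Local activity is the origin of complexity, *Int. J. Bifurcation and Chaos* 15 (2005).

[10] J. Rauch, J. Smoller, Qualitative theory of the FitzHugh–Nagumo equations, *Adv. Math.* 27 (1978).

[11] C. Conley, J. Smoller, Bifurcation and stability of stationary solutions of the Fitz-Hugh–Nagumo equations, *J. Differential Equations* 63 (1986).

[12] P. C. Fife, J. B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, *Arch. Rational Mech. Anal.* 65 (1977).

[13] S. Morris, Contagion, *Rev. Econ. Stud.* 67 (2000).

[14] C. Morris, H. Lecar, Voltage oscillations in the barnacle giant muscle fiber, *Biophys. J.* 35 (1981).

[15] R. FitzHugh, Impulses and physiological states in theoretical models of nerve membrane, *Biophys. J.* 1 (1961).

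[16] P. W. Bates, X. Chen, A. Chmaj, Traveling waves of bistable dynamics on a lattice, *SIAM J. Math. Anal.* 35 (2003).
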